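# Unimodal Bandits with Reactive Change-points

Claude

*Autonomous unpublished manuscript*

## Abstract

We study unimodal bandits whose expected reward changes an unknown number $k$ of times, at instants that may depend on the past. Rewards are Bernoulli, and slopes lie between fixed constants $c\le 1/5$ and $C\ge 1$. Among algorithms with regret $\tilde O(\sqrt T)$ in the absence of changes, we determine the optimal regret for every $k\ge2$, up to logarithmic factors. If the changes may depend on past rewards, it is $\min\{T,k\sqrt T\}$, so the linear dependence on $k$ obtained by Yu and Mannor cannot be improved. If they may depend only on past actions, it is $\min\{T,k\sqrt T,(kT)^{3/5}\}$ on an interval of arms. On a chain of arms with dyadic spacing $\eta\le1/8$, the last term becomes $(kT)^{3/5}+\eta k\sqrt T$. One algorithm attains all of these rates without knowing $k$ or what the changes depend on.

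## 1. Introduction

Markets often react to those who experiment in them. A seller who tries a new price may learn that demand has shifted, but the trial may also prompt a competitor to undo the shift. We ask what such reactions cost an agent who does not know how many changes to expect.

Yu and Mannor (2011) observed that unimodality makes changes easy to detect: the agent need only sample occasionally on both sides of its current best arm. Their Theorem 6.1 states a regret of $O(k\sqrt T\log T)$ for an unknown number $k$ of change-points. The lower bound they compare it with, $\Omega(\sqrt T)$, does not address the dependence on $k$. Later work suggests that the right rate should be $\sqrt{kT}$. We show that this is false when the change-points react to the agent, and we find the right rate.

Our first contribution is a pair of lower bounds for Bernoulli rewards and the slope class of Assumption 3.1. All they require of the algorithm is small regret on one fixed stationary instance. For algorithms with stationary regret $\tilde O(\sqrt T)$ on the interval, they give the following rates.

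| Changes may depend on | $2\le k\le T^{1/4}$ | $T^{1/4}\le k\le T^{1/2}$ | $T^{1/2}\le k\le T^{2/3}$ |
|---|---|---|---|
| past arms and rewards | $k\sqrt T$ | $k\sqrt T$ | $T$ |
| past arms only | $k\sqrt T$ | $(kT)^{3/5}$ | $(kT)^{3/5}$ |

Our second contribution is an algorithm that matches every entry up to logarithmic factors. Keeping the rewards private is therefore worth a polynomial factor. The gain comes from arms close to the optimum, which can be sampled more often than the environment can afford to react. On a fixed finite chain the gain disappears. It returns gradually as the chain is refined, so that more arms can mean less regret.

Section 2 reviews earlier work and Section 3 sets out the model. Sections 4 and 5 give the lower bounds, and Section 6 gives the algorithm. Section 7 lists open questions. All proofs are in the appendices.

## 2. Related Works

Garivier and Moulines (2011) showed that stationary regret $B$ forces regret of order $T/B$ on an instance with two change-points. For change-points fixed in advance, Auer et al. (2019) obtained regret $\tilde O(\sqrt{kT})$ with a fixed number of arms and unknown $k$. Wei and Luo (2021) extended this, by a general reduction, to problems that have an optimistic $\sqrt T$-regret stationary algorithm. Yu and Mannor do not specify whether their change-points may depend on the past. Our lower bounds need this dependence, and do not apply to change-points fixed in advance.

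The closest lower bounds are those of Marinov and Zimmert (2021) and Qian and Wei (2026), for finitely many arms and an adaptive adversary. They show that the regret against the best fixed arm, multiplied by the regret against $k$ switches, is at least of order $kT$. Both regrets are measured in changing environments. These results therefore leave room for an algorithm that notices the changes and then explores more, and they do not exclude regret $\tilde O(\sqrt{(k+1)T})$ when $k$ counts changes of distribution. To exclude it we must hide the changes themselves. We must also handle arbitrarily cheap samples, which are the source of the exponent $3/5$.

Several of our tools have precedents. Controlling an opponent's posterior goes back to Aumann and Maschler (1995). A hidden change whose average reproduces the stationary law is used in *The Price of Recovery in Linear Bandits under Predictable Drift* (arXiv:2612.50364). Priors with matching moments are standard in testing (Lepski et al., 1999), and our threshold $k=\sqrt B$ parallels the square-root law of covert communication (Bash et al., 2013). Our algorithm takes its two-sided sampling from Yu and Mannor, and its increasing exploration rates from Auer et al. It estimates a square by multiplying separate samples, as in the estimation of quadratic functionals (Bickel and Ritov, 1988).

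## 3. Reactive Change-points: Examples and Assumptions

Consider a seller who posts a price in each round. A competitor who reads the posted prices can react to the seller's actions. A platform that processes the sales can also react to the outcomes. These are the two cases we distinguish.

The set of arms $\mathcal X$ is either the chain $\{0,\eta,2\eta,\dots,1\}$ with $\eta\in\{1/8,1/16,\dots\}$, or the interval $[0,1]$, for which we set $\eta=0$. Fix known constants $0<c\le1/5$ and $C\ge1$.

**Assumption 3.1** (Unimodality with bounded slopes)**.** Each expected reward function $f:\mathcal X\to[0,1]$ has an optimal arm $x^*$ such that
$$c|x-y|\le f(y)-f(x)\le C|x-y|$$
whenever $y$ lies between $x$ and $x^*$.

In round $t$, the environment chooses such a function $f_t$ and the agent simultaneously chooses an arm $x_t$. The agent then observes a Bernoulli reward $Y_t$ with mean $f_t(x_t)$. The agent and the environment have independent private random seeds.

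**Definition 3.1.** An environment is *reward-aware* if $f_t$ is a function of its seed and of $(x_s,Y_s)_{s<t}$. It is *action-aware* if $f_t$ is a function of its seed and of $(x_s)_{s<t}$ alone. A *change-point* is a round $t\ge2$ with $f_t\ne f_{t-1}$. An environment *has at most $k$ change-points* if this holds on every run.

*Remark 1.* Assumption 3.2 of Yu and Mannor imposes the lower bound on the slope only away from $x^*$. We impose it everywhere, as in condition (P1) of Combes and Proutière (2014) with exponent one. Our hard instances have slopes of magnitude in $[1/5,4/5]$, so they also satisfy the original assumption with $C_L=4/5$ and $C_H=1$. They satisfy the separation condition of Yu and Mannor (their Assumption 6.1) for every $\beta<1/8$. Our upper bounds need no separation.

### 3.1. The Notion of Regret

The horizon $T\ge4$ is known. The regret is
$$L_T=\mathbb E\sum_{t=1}^T\Big(\max_x f_t(x)-f_t(x_t)\Big).$$
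We write $L_T^\circ$ for the regret when every $f_t$ equals
$$f^\circ(x)=\tfrac12-\tfrac14\left|x-\tfrac38\right|.$$
The symbols $\lesssim$ and $\tilde O$ hide powers of $\log T$ and factors depending only on $c$ and $C$.

## 4. Change-points that Observe Rewards

Define
$$v(x)=\min\{(x-\tfrac38)_+,\tfrac14\},\qquad f^+=f^\circ+v/2 .$$
The optimal arm of $f^+$ is $5/8$. The environment will use $f^+$ for a fraction $q$ of the time, while the observations look as if they came from $f^\circ$.

Let $f^-$ satisfy $qf^++(1-q)f^-=f^\circ$. If the agent's posterior probability of $f^+$ against $f^-$ is $q$, its next reward has exactly the stationary law. That reward moves the posterior by $O(q\,v(x_t))$. The environment then switches with just the probability needed to move the posterior back to $q$. Since $v(x_t)$ is at most a constant times the stationary regret of $x_t$, the expected number of switches is $O(qL_T^\circ)$.

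**Theorem 4.1** (Reward-aware lower bound)**.** *There is an absolute constant $\kappa>0$ with the following property. Let $k\ge2$ and $0<B\le T/256$. For every algorithm with $L_T^\circ\le B$, there is a reward-aware environment satisfying Assumption 3.1, with at most $k$ change-points, in which*
$$L_T\ge\kappa T\min\{1,\,k/B\}.$$
*Every change-point moves the optimal arm by at least $1/8$.*

## 5. Change-points that Observe Only Actions

An action-aware environment cannot compute the agent's posterior. It could redraw its function after every informative sample, but the agent can afford very many samples near $3/8$. We therefore redraw only when the agent has spent a given amount.

For $0<\epsilon\le1/4$, let
$$f_{a,b}=f^\circ+\frac{a\min\{v,\epsilon\}+b\,(v-\epsilon)_+}{20}.$$
Thus $f_{0,0}=f^\circ$ and $f_{10,10}=f^+$. Define a law for the *label* $(a,b)$ by

| $(a,b)$ | $(10,10)$ | $(-1,-1)$ | $(1,-1)$ | $(-1,1)$ | $(0,0)$ |
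|---|---|---|---|---|---|
| probability | $q$ | $10q$ | $55q$ | $55q$ | $1-121q$ |

where $0<q\le1/121$. It satisfies
$$\mathbb E a=\mathbb E b=\mathbb E[ab]=0,\qquad \mathbb E a^2=220q,\qquad \mathbb E[a^2|b|]=1120q. \tag{1}$$

**Definition 5.1** (Renewal environment)**.** Time is divided into *periods*. A period ends after the first round at which the sum of $v(x_t)$ over that period exceeds $\epsilon$. Each period receives an independent label $(a,b)$ and uses $f_{a,b}$ throughout.

Let $Q$ be the law of the agent's seed and observations under $f^\circ$, and let $P$ be their law in the renewal environment.

**Lemma 5.1.** *If $L_T^\circ\le B$, then $\mathrm{KL}(Q\|P)\le2000\,q^2\epsilon^3B$. If $\epsilon<\eta$, then $P=Q$.*

*Remark 2.* The identity $\mathbb E[ab]=0$ removes the leading correlation between a cheap sample and a later expensive one. Without it, the proof would give $\epsilon^2$ in place of $\epsilon^3$.

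The environment makes about $qB/\epsilon$ changes, and it stays hidden while $q^2\epsilon^3B$ is small. Optimizing $\epsilon$ leads to the next result.

**Theorem 5.2** (Action-aware lower bound)**.** *There is an absolute constant $\kappa>0$ with the following property. Let $k\ge2$ and $0<B\le T/256$. For every algorithm with $L_T^\circ\le B$, there is an action-aware environment satisfying Assumption 3.1, with at most $k$ change-points, in which*
$$L_T\ge\kappa T\min\Big\{1,\ \frac kB,\ \frac{k^{3/5}}{B^{4/5}}+\frac{\eta k}{B}\Big\}.$$
*Every change-point moves the optimal arm by at least $1/8$.*

*Remark 3.* In particular, no algorithm has regret $\tilde O(\sqrt{(k+1)T})$ simultaneously for all $k$ against action-aware environments.

## 6. Detecting Changes by Correlation

Our algorithm refines a *center* $z$ by line search and samples *guards* on both sides of it, at all dyadic distances. One test checks whether a guard is better than $z$. A second test checks whether consecutive samples of a guard are correlated. The second test can reveal changes that cancel on average.

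Let $\lambda=5\log T$ and $w_h=2^{-h}$. Rounds are grouped into *frames* of three. The at most two leftover rounds are played arbitrarily.

---

**Algorithm 1** Guarded Line Search (GLS)

**Input:** rates $\delta_1,\dots,\delta_T\in[T^{-1/2},1]$.

**For epochs** $j=1,2,\dots$: set $\delta=\delta_j$ and $z=0$. Let $H$ be the least $h\ge0$ with $w_h\le\max\{\delta,\eta\}$. Run stages $h=0,\dots,H$ as follows.

1. The guards are the points $z\pm w_i$, $1\le i\le h$, that lie in $[0,1]$. Each starts the stage with an empty list. If $h<H$, the *candidates* are the points $z+iw_{h+1}$, $i\in\{-2,\dots,2\}$, that lie in $[0,1]$.
2. In each frame:
   - (Search.) Play the next candidate in cyclic order, or play $z$ if $h=H$.
   - (Reference.) Play $z$.
   - (Probe.) Play each guard $y$ with probability $\delta/(8|y-z|)$, and $z$ with the remaining probability. If a guard is played, append to its list its reward minus the reference reward.
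3. After each frame, run the tests below on every list. If one fires, start the next epoch.
4. If $h<H$, end the stage once every candidate has $\lceil8\lambda/(cw_{h+1})^2\rceil$ search samples. The candidate with the highest average over these samples becomes $z$.

**Tests** for a guard at distance $w$ from $z$:

- (Mean.) Fire if the list has at least $\ell_w=\lceil16\lambda/(cw)^2\rceil$ entries and the last $\ell_w$ have average above $3cw/4$.
- (Correlation.) For all integers $\ell,J\ge1$ such that the list has at least $2\ell J$ entries, cut the first $2\ell J$ into $J$ consecutive *blocks* of length $2\ell$. Let $\bar Z_u$ and $\bar Z'_u$ be the averages of the two halves of block $u$. Fire if, for some such $\ell$ and $J$,
$$\min_{\mu\in[-Cw,\;cw/2]}\ \sum_{u=1}^J(\bar Z_u-\mu)(\bar Z'_u-\mu)>\frac{\lambda\sqrt J}{\ell}.$$

---

All points played are arms, since they are multiples of $w_H\ge\eta$. The probe probabilities sum to at most one, since $w_H>\delta/2$.

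*Remark 4.* Within a stage, no reward influences the choice of arms. An action-aware environment therefore cannot infer the rewards from the actions until the stage ends. The reference sample and the random timing of probes protect the tests against shifts of the whole function, which could otherwise cancel the correlation.

**Lemma 6.1** (Regret of an epoch)**.** *Under Assumption 3.1, in any reward-aware environment, the following statements hold together with probability $1-O(1/T)$.*

*(a) Every epoch in which a test fires contains a change-point.*

*(b) In every epoch with rate $\delta$, $n$ frames and $m$ change-points, the sum of $\max f_t-f_t(x_t)$ is*
$$\lesssim\delta n+\frac{m+1}{\delta}.$$

*(c) If the environment is action-aware, then for every power of two $\epsilon$ with $\max\{\delta^{1/3},\eta\}\le\epsilon\le1/2$, this sum is also*
$$\lesssim\delta^{2/3}n+\delta^{-4/3}+\sqrt{\frac{n}{\delta\epsilon^3}}+\frac{m\epsilon}{\delta}.$$

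**Theorem 6.2** (Regret of GLS)**.** *Suppose that Assumption 3.1 holds and that there are at most $k$ change-points. With $\delta_j=\sqrt{j/T}$, GLS satisfies*
$$L_T\lesssim(k+1)\sqrt T$$
*in every reward-aware environment. If the environment is action-aware and $k\ge1$, it also satisfies*
$$L_T\lesssim(kT)^{3/5}+\eta k\sqrt T.$$

Taking $B$ equal to $\sqrt T$ times a logarithmic factor in Theorems 4.1 and 5.2 gives our main conclusion.

**Corollary 6.3** (Optimal rates)**.** *Under Assumption 3.1, consider algorithms with regret $\tilde O(\sqrt T)$ in stationary environments. For $k\ge2$, their optimal worst-case regret with at most $k$ change-points is, up to logarithmic factors,*
$$\min\{T,\ k\sqrt T\}$$
*for reward-aware environments, and*
$$\min\{T,\ k\sqrt T,\ (kT)^{3/5}+\eta k\sqrt T\}$$
*for action-aware environments. GLS attains both rates for all $k$ simultaneously.*

*Remark 5.* If $k<T$ is known, the constant rate $\delta_j=\sqrt{(k+1)/T}$ gives regret $\tilde O(\sqrt{(k+1)T})$ in reward-aware environments, by Lemma 6.1(a,b). On the interval with $k=\sqrt T$, for example, this is $T^{3/4}$. The two rates of Corollary 6.3 are then $T$ and $T^{9/10}$.

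## 7. Discussion

For algorithms with stationary regret $\tilde O(\sqrt T)$ facing reactive change-points, the rate $k\sqrt T$ admits a nontrivial polynomial improvement only when three conditions hold: the rewards are private, there are more than $T^{1/4}$ changes, and the arms are finely spaced.

We have shown Theorem 5.2 to be tight only for $B$ of order $\sqrt T$, up to logarithms. The trade-off for larger $B$ remains open. Our lower bounds allow change-points to occur close together, and they use the fact that a mixture of Bernoulli laws is Bernoulli. A minimum spacing between changes, or a different noise model, may lead to other exponents.

## Appendix A. Proofs of the Lower Bounds

Let $\mathcal H_t$ be generated by the agent's seed and $Y_1,\dots,Y_{t-1}$. It determines $x_1,\dots,x_t$. Write $v_t=v(x_t)$ and $K=\lfloor k/2\rfloor\ge k/3$. Let $N_t$ count the change-points up to and including round $t$, and let
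$$E_t=\Big\{\sum_{r\le t}|x_r-\tfrac38|\le16B\Big\}\in\mathcal H_t .$$
The hypothesis $L_T^\circ\le B$ and Markov's inequality give
$$\mathbb E_Q\sum_tv_t\le\mathbb E_Q\sum_t|x_t-\tfrac38|\le4B,\qquad Q(E_T)\ge\tfrac34. \tag{2}$$

Put $\xi_t=1/f^\circ(x_t)$ if $Y_t=1$, and $\xi_t=-1/(1-f^\circ(x_t))$ otherwise. Then $|\xi_t|\le3$, and the likelihood ratio of $Y_t$ under $f$ against $f^\circ$ is
$$1+(f-f^\circ)(x_t)\,\xi_t. \tag{3}$$

Call $f^+$ and the functions $f_{a,b}$ with $|a|,|b|\le1$ *basic*. Basic functions have values in $[0.33,0.57]$, slopes of magnitude in $[1/5,3/10]$, and optimal arm $3/8$ or $5/8$.

**Lemma A.1.** *Suppose that an environment uses only basic functions, that $\Pr(E_T)\ge1/2$, and that for every $t$,*
$$\Pr(f_t=f^+,\ N_t\le K\mid\mathcal H_t)\ge\rho\quad\text{on }E_t.$$
*Then some environment of the same type satisfies Assumption 3.1, has at most $k$ change-points, each moving the optimal arm by at least $1/8$, and has $L_T\ge\rho T/128$.*

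*Proof.* First freeze the function at its $K$th change-point. Under the natural coupling, the frozen and original runs agree through round $t$ whenever $N_t\le K$. Under $f^+$, every arm $x\le1/2$ has regret at least $1/32$. On $E_T$, at most $128B\le T/2$ rounds have $x_t>1/2$. Since $E_T\subseteq E_t$, the frozen environment has regret at least
$$\frac\rho{32}\sum_t\Pr(E_t,\ x_t\le\tfrac12)\ge\frac\rho{32}\cdot\frac T2\cdot\frac12 .$$

Next we make every change move the optimal arm. Let $\psi_0(x)=(x-1/2)/2$, and let $\psi_1(x)$ be $\psi_0$ evaluated at the projection of $x$ onto $[1/4,3/4]$. For basic $f$, the functions $f\pm\psi_i$ have values in $[0,1]$ and slopes of magnitude in $[1/5,4/5]$. They are unimodal, with optimal arm in $\{0,1\}$ for $i=0$ and in $\{1/4,3/4\}$ for $i=1$.

At each change-point $t$ of the frozen environment, use $f_t+\sigma_t\psi_{t\bmod2}$ for that round only, where $\sigma_t$ is a fresh uniform sign. Averaging over the sign leaves the law of the Bernoulli reward unchanged. Hence the joint law of the arms, the rewards and the underlying functions is unchanged. The expected maximum in each round can only increase, by convexity, so the regret does not decrease.

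The new sequence has at most $2K\le k$ change-points. Each separates either a modified round from an unmodified one, or two modified rounds of different parity. In both cases the two optimal arms are distinct points of $\{0,\frac14,\frac38,\frac58,\frac34,1\}$. ∎

### Proof of Theorem 4.1

Take $q=\min\{1,K/B\}/128$. Then $f^-=f_{a,a}$ with $a=-10q/(1-q)\in[-1,0]$, so $f^-$ is basic.

Start with $f^+$ with probability $q$, and with $f^-$ otherwise. After round $t$, compute $\pi_t=q(1+v_t\xi_t/2)$ and proceed as follows.

- If $\pi_t>q$ and $f_t=f^+$, switch to $f^-$ with probability $1-q/\pi_t$.
- If $\pi_t<q$ and $f_t=f^-$, switch to $f^+$ with probability $(q-\pi_t)/(1-\pi_t)$.
- Otherwise, keep the function.

Suppose that $\Pr(f_t=f^+\mid\mathcal H_t)=q$. Then $Y_t$ has conditional mean $f^\circ(x_t)$. By (3) and Bayes' rule, $\Pr(f_t=f^+\mid\mathcal H_{t+1})=\pi_t$. The switching rule then gives $\Pr(f_{t+1}=f^+\mid\mathcal H_{t+1})=q$. By induction the observations have law exactly $Q$, so $\Pr(E_T)\ge3/4$.

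Fix $t$, and let $M$ count the rounds $r<t$ with $f_r=f^+$ and $f_{r+1}=f^-$. We have
$$\Pr(f_r=f^+\mid\mathcal H_{r+1},\,f_{r+1}=f^-)=\frac{(\pi_r-q)_+}{1-q}\le2qv_r .$$
Given $\mathcal H_{r+1}$ and $f_{r+1}$, the rest of the run is independent of $f_r$. The bound therefore survives further conditioning on $\mathcal H_t$ and $f_t$. Summing over $r$ gives
$$\mathbb E[M\mid\mathcal H_t,\,f_t=f^+]\le32qB\quad\text{on }E_t.$$

Since $N_t\le2M+1$, the event $N_t>K$ implies $M\ge K/2$. Its conditional probability is thus at most $64qB/K\le1/2$. Lemma A.1 with $\rho=q/2$ completes the proof. ∎

### Proof of Lemma 5.1

The boundaries of the periods are determined by the arms, and the likelihood of the rewards factorizes over periods. Given $\mathcal H_t$, the labels are therefore independent. The posterior of each label is its prior reweighted by the product of (3) over the observed rounds of its period.

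Let $I$ be the set of rounds before $t$ in the period containing $t$. Then $\sum_{r\in I}v_r\le\epsilon$, so the weight of the current label does not depend on $b$. It equals
$$\Lambda=\prod_{r\in I}(1+a\alpha_r),\qquad\alpha_r=v_r\xi_r/20 .$$
Put $s=\sum_{r\in I}|\alpha_r|\le3\epsilon/20$. Since $|a|s\le3/8$, we have
$$\Lambda\ge\tfrac12,\qquad|\Lambda-1|\le2|a|s,\qquad\Big|\Lambda-1-a\sum_{r\in I}\alpha_r\Big|\le a^2s^2 .$$
The last two bounds follow by expanding the product and comparing with $e^{|a|s}$.

Take expectations over the prior label, with the history held fixed. By (1),
$$|\mathbb E[a\Lambda]|\le440qs\le66q\epsilon,\qquad|\mathbb E[b\Lambda]|\le1120qs^2\le26q\epsilon^2 .$$
Let $\Delta_t=P(Y_t=1\mid\mathcal H_t)-f^\circ(x_t)$. Using $\epsilon v_t\le\min\{v_t,\epsilon\}$, we obtain
$$|\Delta_t|=\frac{\big|\mathbb E[a\Lambda]\min\{v_t,\epsilon\}+\mathbb E[b\Lambda](v_t-\epsilon)_+\big|}{20\,\mathbb E\Lambda}\le10q\epsilon\min\{v_t,\epsilon\}.$$
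Hence $\Delta_t^2\le100q^2\epsilon^3v_t$.

The Bernoulli divergence satisfies $\mathrm{kl}(p,p')\le(p-p')^2/(p'(1-p'))$, which is at most $5(p-p')^2$ for $p'\in[0.33,0.57]$. The chain rule and (2) give
$$\mathrm{KL}(Q\|P)\le500q^2\epsilon^3\,\mathbb E_Q\sum_tv_t\le2000q^2\epsilon^3B.$$

Finally, suppose that $\epsilon<\eta$. Each $v_r$ is a multiple of $\eta$, so $v_r=0$ for all $r\in I$. Then $\Lambda=1$ and $\Delta_t=0$ for every $t$, and $P=Q$. ∎

### Proof of Theorem 5.2

Use the renewal environment with
$$\epsilon=\tfrac14\max\Big\{\eta,\ \min\big\{1,(\sqrt B/K)^{2/5}\big\}\Big\},\qquad q=10^{-5}\min\{1,K\epsilon/B\}.$$
Either $\epsilon<\eta$ or $\epsilon^5\le B/K^2$. In both cases Lemma 5.1 gives $\mathrm{KL}(Q\|P)\le1/8$. By Pinsker's inequality and (2), $P(E_T)\ge1/2$.

The sum of $v_r$ over any period is at most $\epsilon+1/4\le1/2$, and each factor (3) is within $3v_r/2$ of one. All likelihood weights of a period therefore lie in $[1/4,e^{3/4}]$. Consequently, every posterior probability of a label is within a factor $9$ of its prior probability.

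Condition on $\mathcal H_t$, and suppose that $E_t$ holds. The current label is $(10,10)$ with probability at least $q/9$. There are at most $16B/\epsilon$ earlier periods. The number $M$ of those with a nonzero label is independent of the current label, and
$$\Pr(M\ge K/2\mid\mathcal H_t)\le\frac2K\cdot\frac{16B}\epsilon\cdot9\cdot121q\le\frac12 .$$
Every change-point borders a period with a nonzero label, so $N_t\le2M+1$. Lemma A.1 applies with $\rho=q/18$.

Finally, $K\epsilon/B$ is within an absolute constant factor of $\min\{k/B,\ k^{3/5}B^{-4/5}+\eta k/B\}$. ∎

## Appendix B. Proofs of the Upper Bounds

### Proof of Lemma 6.1

**Step 1: Concentration.** Generate the probe choices from one independent uniform variable per frame, and the rewards from one per round. The *extension* of a stage is the run in which that stage continues until time $T$, ignoring the tests and its stopping rule. It uses the same random variables, and agrees with the actual run for as long as the stage lasts.

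Fix a guard $y$ at distance $w$ from the center, and let $p=\delta/(8w)$. If its $r$th probe occurs in round $t$, the corresponding entry is $Z_r=D_r+S_r+\zeta_r$, where
$$D_r=f_t(y)-f_t(z),\qquad S_r=f_t(z)-f_{t-1}(z),$$
$$\zeta_r=(Y_t-f_t(y))-(Y_{t-1}-f_{t-1}(z)).$$
Note that $|D_r|\le Cw$. Bars and primes denote averages over half-blocks, as in the correlation test.

We claim that, with probability $1-O(1/T)$, the following hold for every extension, every guard, and all indices for which the samples exist.

- **(E1)** For each candidate, the average of $Y_t-f_t(x_t)$ over its prescribed search samples is at most $cw_{h+1}/4$ in absolute value.
- **(E2)** Any $\lceil\lambda/p\rceil$ consecutive frames contain a probe of $y$. The first $n$ frames contain at most $2pn+\lambda$ such probes. If these frames contain $m$ change-points, at most $2pm+\lambda$ of the probes have $S_r\ne0$.
- **(E3)** Any $\ell$ consecutive variables $\zeta_r$ have average less than $\sqrt{\lambda/\ell}$ in absolute value.
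- **(E4)** $\big|\sum_{u\le J}\bar\zeta_u\bar\zeta'_u\big|\le\lambda\sqrt J/\ell$.
- **(E5)** If the environment is action-aware, $\big|\sum_{u\le J}(\bar\zeta_u\bar D'_u+\bar\zeta'_u\bar D_u)\big|\le Cw\sqrt{2\lambda J/\ell}$.

Fix the starting frame of the stage and condition on the past. The first part of (E2) follows from $(1-p)^{\lambda/p}\le e^{-\lambda}$. For the counts, let $X_i$ indicate a probe of $y$ in frame $i$. Let $I_i$ be either the constant one, or the indicator that the third round of frame $i$ is a change-point. In both cases $I_i$ is determined before $X_i$ is drawn. Thus $\exp\sum_iI_i(X_i-2p)$ is a supermartingale, and each count bound fails with probability at most $e^{-\lambda}$.

Now condition also on both seeds. All arms in the extension are then fixed. The variables $Y_t-f_t(x_t)$ are martingale differences, each with conditional range of length one. The Azuma–Hoeffding inequality gives (E1). It also gives
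$$\Pr\Big(\Big|\sum_r\gamma_r\zeta_r\Big|\ge\gamma\sqrt{\lambda N}\Big)\le2e^{-\lambda} \tag{4}$$
for a sum over $N$ given entries, provided that $|\gamma_r|\le\gamma$ and each $\gamma_r$ is determined before the frame of entry $r$.

Constant coefficients give (E3). For (E4), give each entry in the second half of block $u$ the coefficient $\bar\zeta_u/\ell$, with $\bar\zeta_u$ clipped to $[-\sqrt{\lambda/\ell},\sqrt{\lambda/\ell}]$. The clipping has no effect under (E3).

If the environment is action-aware, the conditioning also fixes every function in the extension, and hence every $D_r$. Then (4) with $\gamma=Cw/\ell$ and $N=2\ell J$ gives (E5). This is the only use of action-awareness.

There are $O(T^4)$ events over all starting frames, guards and indices. Since $e^{-\lambda}=T^{-5}$, the claim follows. We assume (E1)–(E5) from now on.

**Step 2: Proof of (a).** Suppose that the function is a constant $f$ during an epoch. We show by induction that, in stage $h$,
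$$|x^*-z|\le w_h,\qquad f(y)-f(z)\le c|y-z|/2\quad\text{for every guard }y. \tag{5}$$
This holds for $h=0$.

Let $z'$ be the next center, let $w=w_{h+1}$, and let $y=z'\pm w$ lie in $[0,1]$. If $y$ is a candidate, (E1) gives $f(y)-f(z')\le cw/2$. Otherwise $z'=z\pm2w$ lies between $y$ and $x^*$, so $f(y)<f(z')$.

It follows that $|x^*-z'|<w$, because otherwise the neighbor of $z'$ towards $x^*$ would gain at least $cw$. Each more distant guard has a smaller mean than the neighbor on its side. This proves (5).

By (5) and (E3), the mean test does not fire. Taking $\mu=f(y)-f(z)$ and using (E4) shows that the correlation test does not fire.

**Step 3: Decomposing the regret.** An epoch has $O(\log T)$ stages, so it suffices to prove (b) and (c) for one stage $h$ with $n$ frames and $m$ change-points. If $h<H$, then
$$n\lesssim w_h^{-2},\qquad nw_h\lesssim1/\delta. \tag{6}$$
If $h=0$, then either $n\lesssim1$ or $\delta=1$, and the bounds are immediate. Assume $h\ge1$.

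Discard the last frame of the stage. Call a maximal run of remaining frames throughout which the function is constant a *stretch*. There are at most $m+1$ stretches, and they cover all but at most $m+1$ frames of the stage.

In a stretch, let $d$ be the distance from $z$ to the optimal arm. Let $A(w)$ count the frames in stretches with $d\ge w$. An arm $x$ played in a stretch has regret at most $C(d+|x-z|)$.

The sum of $|x-z|$ over the stage is $\lesssim1/\delta+\delta n$, by (6) for the search rounds and (E2) for the probes. The sum of $d$ over frames with $d<w_h$ obeys the same bound. For $h<H$ this is (6). For $h=H$, either $w_H\le\delta$, or $w_H=\eta$ and $d=0$. In all other frames, $w_i\le d\le2w_i$ for some $1\le i\le h$. The regret of the stage is therefore
$$\lesssim\delta n+\frac1\delta+m+\sum_{i=1}^hw_iA(w_i). \tag{7}$$

Say that a guard $y$ at distance $w$ *wins* a stretch if $f(y)-f(z)\ge cw$ there. If $d\ge w$, the guard at distance $w$ towards the optimum exists and wins. So $A(w)$ is at most the number of frames in stretches won by the guards at distance $w$.

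**Step 4: Proof of (b).** A stretch won by $y$ contains fewer than $\ell_w$ probes of $y$. Otherwise (E3) would make the mean test fire before the last frame. By (E2), the stretch has at most $\ell_w\lceil\lambda/p\rceil\lesssim1/(\delta w)$ frames. Thus $wA(w)\lesssim(m+1)/\delta$, and (7) gives (b).

**Step 5: The correlation test.** Suppose that the environment is action-aware. Fix a guard $y$ at distance $w$ and an integer $1\le\ell\le w^{-2}$. Let $J$ be the number of complete blocks in its list before the last frame. Let $G$ count those blocks whose probes all lie in a single stretch won by $y$.

If $J\ge1$, the correlation test did not fire on these blocks. Hence some $\mu\in[-Cw,cw/2]$ satisfies
$$\sum_u(\bar Z_u-\mu)(\bar Z'_u-\mu)\le\lambda\sqrt J/\ell .$$
Replacing each $Z_r$ by $Z_r-S_r$ changes this sum by at most $(2+C)(2pm+\lambda)/\ell$, by (E2).

After this replacement, the terms involving $\zeta$ are the sums in (E4) and (E5), together with $-\mu\sum_u(\bar\zeta_u+\bar\zeta'_u)$. By (E3), the last of these is at most $Cw\sqrt{2\lambda J/\ell}$ in absolute value. Since $w\le\ell^{-1/2}$, we conclude that
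$$\sum_u(\bar D_u-\mu)(\bar D'_u-\mu)\lesssim\frac{\sqrt J+pm+1}{\ell}.$$

A block lying in one stretch contributes a square to the left side. If $y$ wins that stretch, the square is at least $(cw/2)^2$. Every other block spans a change-point. There are at most $m$ such blocks, and each contributes at least $-4C^2w^2$. Using $J\le(2pn+\lambda)/(2\ell)$, we obtain
$$G\lesssim m+\frac{\sqrt{pn/\ell}+pm+1}{\ell w^2}.$$
This also holds if $J=0$.

A stretch containing $g$ complete blocks has fewer than $2\ell(g+2)$ probes of $y$. By (E2), it has at most $2\ell(g+2)\lceil\lambda/p\rceil$ frames. The stretches won by $y$ therefore have $\lesssim(G+m+1)\ell/p$ frames in total. Substituting $p=\delta/(8w)$ and using $\ell\le w^{-2}$ gives
$$A(w)\lesssim\sqrt{\frac n{\delta\ell w^3}}+\frac{m\ell w}\delta+\frac m{w^2}+\frac1{\delta w}. \tag{8}$$

**Step 6: Proof of (c).** If $h<H$ and $w_h>\delta^{2/3}$, then $n\lesssim\delta^{-4/3}$ by (6), and we are done. Otherwise $w_h\le\epsilon$, so $\epsilon$ is one of $w_1,\dots,w_h$. The first three terms of (7) are within the bound in (c). We bound each remaining term $wA(w)$ according to the size of $w$.

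- If $w\ge\epsilon$, use $wA(w)\le A(\epsilon)$ and apply (8) at distance $\epsilon$ with $\ell=1$. Since $\epsilon^3\ge\delta$,
$$wA(w)\lesssim\sqrt{\frac n{\delta\epsilon^3}}+\frac{m\epsilon}\delta+\delta^{-4/3}.$$
- If $\delta^{2/3}\le w<\epsilon$, apply (8) with the integer $\ell=\epsilon/w\le w^{-2}$. Since $1/w\le\delta^{-2/3}\le\epsilon/\delta$,
$$wA(w)\lesssim\sqrt{\frac n{\delta\epsilon}}+\frac{m\epsilon}\delta+\frac1\delta .$$
- If $w<\delta^{2/3}$, then $wA(w)\le\delta^{2/3}n$.

Summing over the $O(\log T)$ distances proves (c). ∎

### Proof of Theorem 6.2

The failure event of Lemma 6.1 and the leftover rounds contribute $O(1)$ to $L_T$. Otherwise there are at most $k+1$ epochs, by part (a). Let epoch $j$ have $n_j$ frames and $m_j$ change-points, so that $\sum_jn_j\le T$ and $\sum_jm_j\le k$. Part (b) gives total regret
$$\lesssim\sqrt{(k+1)T}+(2k+1)\sqrt T,$$
which proves the first claim.

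The second claim follows from the first when $1\le k\le T^{1/4}$, and from $L_T\le T$ when $k\ge T^{2/3}$. In the remaining range, put
$$\epsilon_*=\max\big\{\eta,\ (T^{1/4}/k)^{2/5}\big\}\ge T^{-1/6}.$$

For epochs with $\epsilon_*\sqrt j>1/2$, we have $1/\delta_j\le2\epsilon_*\sqrt T$. By part (b), their total regret is $\lesssim\sqrt{kT}+k\epsilon_*\sqrt T$.

For each other epoch, let $\epsilon_j$ be the least power of two that is at least $\epsilon_*\sqrt j$. Then $\max\{\delta_j^{1/3},\eta\}\le\epsilon_j\le1/2$, so part (c) applies. Over these epochs,
$$\sum_j\big(\delta_j^{2/3}n_j+\delta_j^{-4/3}\big)\lesssim k^{1/3}T^{2/3},\qquad\sum_j\frac{m_j\epsilon_j}{\delta_j}\le2k\epsilon_*\sqrt T,$$
and, by the Cauchy–Schwarz inequality,
$$\sum_j\sqrt{\frac{n_j}{\delta_j\epsilon_j^3}}\le\frac{T^{1/4}}{\epsilon_*^{3/2}}\sum_j\frac{\sqrt{n_j}}j\lesssim\frac{T^{3/4}}{\epsilon_*^{3/2}}\le(kT)^{3/5}.$$

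Finally, $k\epsilon_*\sqrt T\le(kT)^{3/5}+\eta k\sqrt T$, and $k^{1/3}T^{2/3}\le(kT)^{3/5}$ because $k\ge T^{1/4}$. ∎
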